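\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of linear convergence for an improved multi-objective
steepest descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Chen, Tang
and Yang (arXiv:2311.08109): on strongly convex problems, their improved
multi-objective steepest descent algorithm converges R-linearly to a Pareto
optimal point. The idea is to measure progress by the tail sum of the squared
norms of the search directions. One inequality then gives the convergence of the
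iterates, the rate and the Pareto optimality of the limit, without a merit
function or a multiplier at the limit. The proof also improves the convergence
factor. Moreover, we show that the boundedness assumption on the scaling
parameters in their global convergence theorem is redundant.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We start from the single-objective problem of minimizing a smooth function
$f:\mathbb{R}^{n}\to\mathbb{R}$ that is strongly convex with modulus $a$. Here the
linear convergence of steepest descent has a brief explanation, due to Polyak
\cite{polyak}. Each step lowers $f$ by at least a fixed multiple of
$\|\nabla f(x^{k})\|^{2}$, and the gap $f(x^{k})-\min f$ is at most
$\|\nabla f(x^{k})\|^{2}/(2a)$. So each step removes a fixed fraction of the gap.

We now turn to the multi-objective problem
\begin{equation}\label{mop}
  \min_{x\in\mathbb{R}^{n}}\quad F(x)=(F_{1}(x),\ldots,F_{m}(x))^{\top}
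\end{equation}
with continuously differentiable $F$. The steepest descent method of Fliege and
Svaiter \cite{fs} moves along a direction $v^{k}$ which is a convex combination of
the negative gradients at $x^{k}$. Chen, Tang and Yang \cite{cty} scaled this
direction by a curvature estimate and called the resulting algorithm MSD-I. They
proved that $v^{k}\to0$ \cite[Theorem 3.1]{cty} and, as their main result, that the
iterates converge R-linearly when the objectives are strongly convex
\cite[Theorem 3.2]{cty}.

The obstacle to Polyak's argument is that the weights defining $v^{k}$ change with
$k$, so there is no obvious gap to contract. Linear rates for multi-objective
steepest descent were obtained in \cite{fvv,zdh}, and we know of three substitutes
for the gap. The first is the distance to the limit, which contracts at every step
when the stepsize is small enough \cite[Theorem 5.3]{tfy}. This is false for MSD-I
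(see Remark \ref{rem:fejer}). The second is the merit function
$u_{0}(x)=\sup_{y}\min_{i}(F_{i}(x)-F_{i}(y))$, used by Tanabe, Fukuda and Yamashita
\cite[Theorem 5.4]{tfy} and, with Armijo stepsizes, in \cite[Theorem 5.1]{jcty}. A
further argument is then needed to pass from $u_{0}$ to the iterates; see Wang, Wang
and Li \cite{wwl}. The third, used in \cite{cty} and for quasi-Newton methods in
\cite{ps,lfty}, is the sum of the objectives weighted by a multiplier at the limit
point. It requires a prior proof that this point is critical, and Taylor expansions
both at the iterate and at the limit.

Our aim is to prove the main theorem of \cite{cty} with a simpler substitute,
\begin{equation}\label{tail}
  R_{k}=\sum_{j\geq k}\|v^{j}\|^{2}.
\end{equation}
From step $k$ on, every objective decreases by at least the same multiple of
$R_{k}$. This bound survives averaging with any weights, so it no longer matters
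that the weights change. Strong convexity then bounds $R_{k}$ by a multiple of its
own first term, which forces geometric decay. That last implication is well known;
see \cite[Lemma 4.9]{cfpp}, and \cite{ab} for a related use of tail sums of step
lengths. Our contribution is the observation that, with \eqref{tail}, the single
inequality \eqref{key} below yields all the conclusions of the theorem. None of our
proofs relies on a cited result.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} recalls MSD-I and proves
both convergence theorems of \cite{cty}. Section \ref{sec:4} extends the linear rate
to objectives with a nonconvex level set, and Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product
and norm, $\langle m\rangle=\{1,\ldots,m\}$, $e=(1,\ldots,1)^{\top}\in\mathbb{R}^{m}$,
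and $\varLambda^{m}$ for the unit simplex of $\mathbb{R}^{m}$. The order $\preceq$ is
componentwise. A limit point of a sequence is the limit of some subsequence. Let
$\psi(x,d)=\max_{i\in\langle m\rangle}\langle\nabla F_{i}(x),d\rangle$.

\begin{definition}
A point $\bar{x}$ is \emph{Pareto optimal} for problem \eqref{mop} if
$F(y)\preceq F(\bar{x})$ implies $F(y)=F(\bar{x})$. It is \emph{Pareto critical} if
$\psi(\bar{x},d)\geq0$ for all $d\in\mathbb{R}^{n}$.
\end{definition}

The \emph{steepest descent direction} at $x$ is
\begin{equation}\label{dir}
  v(x)=-\sum_{i=1}^{m}\lambda_{i}(x)\nabla F_{i}(x),\qquad
  \lambda(x)\in\mathop{\rm argmin}_{\lambda\in\varLambda^{m}}
  \Big\|\sum_{i=1}^{m}\lambda_{i}\nabla F_{i}(x)\Big\|.
\end{equation}
Only one of its standard properties is needed.

\begin{proposition}\label{prop}
For every $x$, we have $\psi(x,v(x))=-\|v(x)\|^{2}$.
\end{proposition}

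\begin{proof}
The vector $-v(x)$ is the projection of $0$ onto the convex hull of the gradients.
Hence $\langle\nabla F_{i}(x)+v(x),v(x)\rangle\leq0$ for all $i$. The average of these
numbers with weights $\lambda_{i}(x)$ is $0$, so their maximum is $0$.
\end{proof}

\section{The MSD-I algorithm and its convergence}\label{sec:3}

Put $v^{k}=v(x^{k})$ and $\lambda^{k}=\lambda(x^{k})$, and fix $\rho,\delta\in(0,1)$.
In \cite{cty}, the search direction is $d^{k}=\tau_{k}^{-1}v^{k}$, and $t_{k}$ is the
largest $t\in\{1,\delta,\delta^{2},\ldots\}$ with
$F(x^{k}+td^{k})\preceq F(x^{k})+\rho t\psi(x^{k},d^{k})e$. We work with
$s=t/\tau_{k}$ and $s_{k}=t_{k}/\tau_{k}$. By Proposition \ref{prop}, this Armijo test
reads
\begin{equation}\label{armijo}
  F(x^{k})-F(x^{k}+sv^{k})\succeq\rho s\|v^{k}\|^{2}e.
\end{equation}
The update \cite[Eq.~(15)]{cty} of the scaling parameter is the solution $\tau$ of
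\begin{equation}\label{tau}
  \sum_{i=1}^{m}\lambda_{i}^{k}\big(F_{i}(x^{k})-F_{i}(x^{k+1})\big)
  =s_{k}\Big(1-\frac{\tau s_{k}}{2}\Big)\|v^{k}\|^{2}.
\end{equation}

\begin{algorithm}[H]
\caption{MSD-I \cite{cty}}
\begin{algorithmic}[1]
  \Require $x^{0}\in\mathbb{R}^{n}$ and $\tau_{0}=1$.
  \For{$k=0,1,2,\ldots$}
  \State Obtain $\lambda^{k}$ and $v^{k}$ from \eqref{dir}, and stop if $v^{k}=0$;
  \State Let $s_{k}$ be the largest $s\in\{\delta^{j}/\tau_{k}:j=0,1,\ldots\}$
         satisfying \eqref{armijo};
  \State Set $x^{k+1}=x^{k}+s_{k}v^{k}$;
  \State Solve \eqref{tau}, and set $\tau_{k+1}=\tau$ if $\tau>0$ and
         $\tau_{k+1}=1$ otherwise;
  \EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The line search terminates, since \eqref{armijo} holds for small $s>0$ by
Proposition \ref{prop}. We also reset the value $\tau=0$, for which the next step is
undefined in \cite{cty}. If the algorithm stops at $x^{k}$, we put $x^{j}=x^{k}$ and
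$v^{j}=0$ for $j>k$, so that the results below include this case.
\end{remark}

By \eqref{armijo}, each $F_{i}(x^{k})$ is nonincreasing, and the iterates lie in the
closed set $\mathcal{L}=\{x:F(x)\preceq F(x^{0})\}$. The assumptions of \cite{cty} are
the following.

\begin{description}
  \item[(A1)] Every $F_{i}$ is bounded below on $\mathcal{L}$.
  \item[(A2)] Every $\nabla F_{i}$ is $L$-Lipschitz on an open set containing
  $\mathcal{L}$.
  \item[(A3)] $\sup_{k}\tau_{k}<\infty$.
  \item[(A4)] $F$ is twice continuously differentiable, and for some
  $0<a\leq1\leq b$ the eigenvalues of $\nabla^{2}F_{i}(x)$ lie in $[a,b]$ for all
  $x\in\mathcal{L}$ and $i\in\langle m\rangle$.
\end{description}

We begin with the usual sufficient decrease estimate. It is a version of
\cite[Lemma 3.1]{cty} in which (A3) is proved rather than assumed.

\begin{lemma}\label{lem}
Suppose that (A4) holds, or that (A2) holds and $b=\max\{1,L\}$. Let
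$\omega=\delta\rho(1-\rho)/b$. Then, for all $k\geq0$,
\begin{equation}\label{decrease}
  F(x^{k})-F(x^{k+1})\succeq\omega\|v^{k}\|^{2}e.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $v^{k}\neq0$. As long as the segment $[x^{k},x^{k}+sv^{k}]$,
$s\geq0$, lies in $\mathcal{L}$, Taylor's formula and Proposition \ref{prop} give
\begin{equation}\label{model}
  F(x^{k})-F(x^{k}+sv^{k})\succeq s\Big(1-\frac{bs}{2}\Big)\|v^{k}\|^{2}e.
\end{equation}
The largest such $s\in[0,2/b]$ is positive, by Proposition \ref{prop}. If it were
less than $2/b$, then \eqref{model} would put the endpoint in the interior of
$\mathcal{L}$, and the segment could be prolonged. So \eqref{model} holds on all of
$[0,2/b]$.

It also holds at $s=s_{k}$, because its right-hand side is negative if $s_{k}>2/b$.
Averaging with the weights $\lambda_{i}^{k}$ and comparing with \eqref{tau}, we get
$\tau\leq b$. As $b\geq1$, it follows that $\tau_{k}\leq b$ at every iteration. Thus
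the first trial stepsize is at least $1/b$, and by \eqref{model} no trial
$s\leq(1-\rho)/b$ is rejected. Hence $s_{k}\geq\delta(1-\rho)/b$, and \eqref{armijo}
gives \eqref{decrease}.
\end{proof}

The global convergence theorem of \cite{cty} follows without (A3). It is not used in
the proof of the rate.

\begin{theorem}\label{thm:global}
Suppose that (A1) and (A2) hold. Then $v^{k}\to0$, and every limit point of
$\{x^{k}\}$ is Pareto critical.
\end{theorem}

\begin{proof}
Summing \eqref{decrease} gives $\sum_{k}\|v^{k}\|^{2}<\infty$. For each $d$,
\eqref{dir} gives $\psi(x^{k},d)\geq-\langle v^{k},d\rangle\to0$, so
$\psi(\bar{x},d)\geq0$ at every limit point $\bar{x}$.
\end{proof}

We come to the main theorem. In \cite[Remark 3.5]{cty}, (A4) is taken to mean that
the objectives are strongly convex on $\mathbb{R}^{n}$, in which case $\mathcal{L}$ is
convex. The next statement therefore contains \cite[Theorem 3.2]{cty} in the setting
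where it is proved there. Section \ref{sec:4} covers the literal reading of (A4), in
which $\mathcal{L}$ need not be convex.

\begin{theorem}\label{thm:main}
Suppose that (A4) holds and that $\mathcal{L}$ is convex. Then the sequence
$\{x^{k}\}$ generated by MSD-I converges R-linearly to a Pareto optimal point
$\bar{x}$. More precisely, with $q=1-2a\omega\in(0,1)$,
\begin{equation}\label{rate}
  \|x^{k}-\bar{x}\|\leq\frac{2\|v^{0}\|}{a\sqrt{1-q}}\,q^{k/2}
  \qquad\text{for all }k\geq0.
\end{equation}
\end{theorem}

\begin{proof}
Each $F_{i}$ is strongly convex with modulus $a$ on $\mathcal{L}$. Hence $\mathcal{L}$
is bounded, and $\{x^{k}\}$ has a limit point $\bar{x}$. Let $y$ be any point with
$F(y)\preceq F(\bar{x})$, and put $r_{k}=\|x^{k}-y\|$. Then $F(y)\preceq F(x^{j})$ for
all $j$. Summing \eqref{decrease} from $k$ on and then using strong convexity, we
obtain
\[
  \omega R_{k}\leq F_{i}(x^{k})-F_{i}(y)
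  \leq\langle\nabla F_{i}(x^{k}),x^{k}-y\rangle-\frac{a}{2}r_{k}^{2},
  \qquad i\in\langle m\rangle,
\]
with $R_{k}$ as in \eqref{tail}. Averaging with the weights $\lambda_{i}^{k}$ and
applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{key}
  \omega R_{k}\leq\|v^{k}\|\,r_{k}-\frac{a}{2}r_{k}^{2}.
\end{equation}
The right-hand side of \eqref{key} is at most $\|v^{k}\|^{2}/(2a)$, and the left-hand
side is nonnegative. Therefore
\[
  (1-q)R_{k}\leq\|v^{k}\|^{2}=R_{k}-R_{k+1}
  \qquad\text{and}\qquad
  r_{k}\leq\frac{2}{a}\|v^{k}\|\leq\frac{2}{a}\sqrt{R_{k}}.
\]
The first relation gives $R_{k}\leq q^{k}R_{0}\leq q^{k}\|v^{0}\|^{2}/(1-q)$. The second
then gives \eqref{rate} with $y$ in place of $\bar{x}$. The choice $y=\bar{x}$ proves
\eqref{rate}. Since $x^{k}\to y$ for every admissible $y$, the only point with
$F(y)\preceq F(\bar{x})$ is $\bar{x}$ itself, so $\bar{x}$ is Pareto optimal.
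\end{proof}

\begin{remark}
The averaged strong convexity inequality and the bound $r_{k}\leq2\|v^{k}\|/a$ already
form the first step of the proof in \cite[Eqs.~(23)--(24)]{cty}. There the difference
$F_{i}(x^{k})-F_{i}(\bar{x})$ is bounded below by $0$. Bounding it by $\omega R_{k}$
makes the other steps unnecessary: the global convergence theorem, the continuity of
$v(\cdot)$, the multiplier at $\bar{x}$ and the two-sided expansion at $\bar{x}$. It
also saves a power of the condition number $b/a$. With $L=b$, the factor obtained in
\cite{cty} and the factor $q$ are, respectively,
\[
  1-\frac{\delta\rho(1-\rho)}{8}\Big(\frac{a}{b}\Big)^{2}
  \qquad\text{and}\qquad
  1-2\delta\rho(1-\rho)\,\frac{a}{b}.
\]
\end{remark}

\begin{remark}
The estimate $2a\omega R_{k}\leq\|v^{k}\|^{2}$ is an application of Polyak's inequality
to $\sum_{i}\lambda_{i}^{k}F_{i}$. It is closely related to the bound
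$u_{0}(x^{k})\leq\|v^{k}\|^{2}/(2a)$ that underlies the merit function approach
\cite{tfy,jcty}, where the dependence on $b/a$ is the same as here. To deduce Theorem
\ref{thm:main} from the decay of $u_{0}(x^{k})$, one must still bound the distances
between iterates and show that the limit is Pareto optimal, since $u_{0}=0$ expresses
only weak Pareto optimality. Above, both follow from \eqref{key} itself.
\end{remark}

\begin{remark}\label{rem:fejer}
Theorem \ref{thm:main} cannot be proved by contracting $\|x^{k}-\bar{x}\|$ at every
step. Take $m=n=1$, $F(x)=\exp(x)-x$, $x^{0}=\ln4$ and $\rho=10^{-4}$, the value used
in the experiments of \cite{cty}. Then $\mathcal{L}$ is a compact interval, (A4)
holds, $\bar{x}=0$ and $v^{0}=-3$. The first trial $s=1$ lowers $F$ by
$1-4\exp(-3)>9\rho$ and is accepted. However, $|x^{1}|=3-\ln4>\ln4=|x^{0}|$.
\end{remark}

\section{The case of a nonconvex level set}\label{sec:4}

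Taken literally, (A4) restricts the Hessians only on $\mathcal{L}$ and does not make
$\mathcal{L}$ convex. For example, it holds for $F(x)=(x^{2}-1)^{2}$ and $x^{0}=1.1$,
where $\mathcal{L}$ consists of two disjoint intervals. The expansions in \cite{cty}
do not apply across such a set. The statement of \cite[Theorem 3.2]{cty}, which
presupposes a limit point, is nevertheless true. We only have to add a standard
capture argument (compare \cite{bertsekas,wwl}).

\begin{theorem}\label{thm:local}
Suppose that (A4) holds and that the sequence $\{x^{k}\}$ generated by MSD-I has a
limit point $\bar{x}$. Then $\{x^{k}\}$ converges R-linearly to $\bar{x}$.
\end{theorem}

\begin{proof}
We may assume that the algorithm does not stop. Put $r_{k}=\|x^{k}-\bar{x}\|$. By
\eqref{decrease} and \eqref{armijo}, both $\omega R_{k}$ and $\rho s_{k}\|v^{k}\|^{2}$
are at most $F_{i}(x^{k})-F_{i}(\bar{x})$ for every $i$. In particular, $R_{0}<\infty$
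and $v^{k}\to0$. Since $\bar{x}\in\mathcal{L}$ and the Hessians are continuous, every
$F_{i}$ is strongly convex with modulus $a/2$ on some ball $U$ centered at $\bar{x}$.
Whenever $x^{k}\in U$, the derivation of \eqref{key} gives
\[
  \max\{\omega R_{k},\,\rho s_{k}\|v^{k}\|^{2}\}
  \leq\|v^{k}\|\,r_{k}-\frac{a}{4}r_{k}^{2}\leq\frac{1}{a}\|v^{k}\|^{2},
\]
and hence
\begin{equation}\label{local}
  R_{k+1}\leq(1-a\omega)R_{k},\qquad r_{k}\leq\frac{4}{a}\|v^{k}\|,\qquad
  s_{k}\leq\frac{1}{a\rho}.
\end{equation}
So $x^{k}\in U$ implies $r_{k+1}\leq r_{k}+s_{k}\|v^{k}\|\leq(4+1/\rho)\|v^{k}\|/a$,
which forces $x^{k+1}\in U$ once $k$ is large. As $\bar{x}$ is a limit point, there is
thus an index $K$ with $x^{k}\in U$ for all $k\geq K$. For these $k$, \eqref{local}
yields $r_{k}\leq(4/a)\sqrt{R_{K}}\,(1-a\omega)^{(k-K)/2}$.
\end{proof}

\section{Conclusion}\label{sec:5}

We have derived the R-linear convergence of MSD-I to a Pareto optimal point from a
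sufficient decrease estimate and one use of strong convexity, for all line search
parameters $\rho,\delta\in(0,1)$. We have also removed assumption (A3) from the global
convergence theorem. The proof of Theorem \ref{thm:main} uses the algorithm only
through \eqref{decrease}. It therefore applies to any method that lowers every
objective by a fixed multiple of $\|v(x^{k})\|^{2}$ at each step, whatever its search
directions. The second algorithm of \cite{cty}, MSD-II, does not test for such a
decrease after rescaling its step, and the question about its convergence raised in
\cite[Remark 4.1]{cty} is not addressed here.

\end{document}
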